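# Polylogarithmic Equilibrium Seeking for Monotone Games with Nonlinear Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium seeking over networks when the agents enter the aggregative variable through arbitrary Lipschitz rules. Known methods for these games converge linearly under strong monotonicity, at a rate that vanishes with the monotonicity modulus. We show that the conditioning of the interaction is essentially irrelevant. For a merely monotone game with convex local constraints and affine coupling constraints of any rank, a distributed gradient-based algorithm reaches accuracy $\varepsilon$ with $\kappa\,\mathrm{poly}(d+m,\log(1/\varepsilon))$ local evaluations and network sums. Here $d$ is the dimension of the aggregate, $m$ is the number of coupling constraints, and $\kappa$ is the condition number that an agent sees when the aggregate is frozen. The bound depends neither on the number of agents nor on the dimension of their strategies. The proof rests on a global, nonlinear counterpart of the finite termination of Krylov methods on low-rank perturbations of the identity.

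## I. Introduction

Demand response, vehicle charging and congestion control all involve many selfish agents that interact through a few shared quantities. They are modeled as *aggregative* games, in which each cost depends on the agent's own strategy and on an aggregate of small dimension $d$.

Distributed algorithms for generalized Nash equilibrium (GNE) seeking use this structure to keep their messages short. Their iteration counts, however, are those of an unstructured game. This paper asks whether a small aggregate also makes an equilibrium *faster* to find.

The question is most delicate in the framework of Carnevale, Fabiani, Fele, Margellos and Notarstefano [1], where the aggregate is a mean of *nonlinear* functions of the strategies. A linear aggregate singles out a fixed, known subspace of dimension $d$. A nonlinear one has nonconvex level sets, and its sensitive directions rotate with the strategies and may span the whole space.

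### A. Related work

Distributed schemes for games coupled through the mean strategy are given in [2]–[5]. For nonlinear aggregation rules, linear convergence is proved under local constraints in [1], [6], and under coupling constraints of full row rank in [1], [7]. These results require strong monotonicity. The timescale separation argument of [1] is developed further in [8], [9].

Merely monotone GNE problems are treated by splitting and regularization [10], [11]. For general monotone problems, order $1/\varepsilon$ evaluations are necessary and, up to logarithms, sufficient to reach a residual $\varepsilon$ [12], [13]. Cutting planes achieve a logarithmic dependence on $1/\varepsilon$ at a cost polynomial in the dimension [14]. They can be combined with gradient steps when the difficult variables form a small *known* block, such as a few multipliers [15]. This is the closest algorithmic precedent, and Lemma II.9 below is of this type. No such block is available in our setting.

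For linear equations, Krylov methods invert a rank-$d$ perturbation of the identity in $d+1$ steps without knowing its range [16]. Anderson acceleration carries these methods over to nonlinear equations [17], but I know of no comparable global guarantee for it.

Our proofs use Minty's theorem [18], the transportation formula for monotone operators [19], and Peaceman–Rachford splitting [20]. The lists built in Section III are akin to the accuracy certificates of [21].

### B. Contributions

The main result, Theorem IV.1, bounds the work needed to compute a GNE by the agents' individual condition number times a polynomial in $d+m$ and $\log(1/\varepsilon)$. The strength of the interaction enters only through a logarithm. Local and coupling constraints may be present together. No strong monotonicity, rank condition, error bound or potential is required. To my knowledge, this is the first bound for nonlinear aggregation rules that is both polylogarithmic in the accuracy and independent of the population size.

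For $\mu$-strongly monotone games with local constraints, Corollary IV.2 gives linear convergence with a time constant polylogarithmic in $1/\mu$, for a fixed individual condition number.

Both results follow from Theorem II.7, which concerns monotone equations whose ill-conditioning is confined to $d$ unknown *nonlinear* features. Table I places them in the literature.

| | [1] | [7] | [12], [13] | This paper |
|---|---|---|---|---|
| Monotonicity | strong | strong | plain | plain |
| Aggregation rule | nonlinear | nonlinear | not exploited | nonlinear |
| Constraints | local, or full-rank coupling | full-rank equalities | none, or by projection | local and any affine coupling |
| Complexity | linear rate, vanishing with $\mu$ | linear rate, vanishing with $\mu$ | $\tilde O(1/\varepsilon)$ | $\kappa\,\mathrm{poly}(d+m,\log\frac1\varepsilon)$ |

*Table I. Comparison with existing guarantees.*

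A polynomial dependence on $d$ cannot be avoided. The bilinear games behind the lower bound of [12] have dimension of order $1/\varepsilon$, and they are aggregative with $d$ equal to that dimension and $\kappa=1$. The degree of our polynomial is large and has not been optimized, so this is a complexity result and makes no claim about practical speed.

### C. Paper organization

Section II states the problem and the key result on monotone equations. Section III gives the two algorithms that prove it. Section IV applies them to games, and Section V presents an example. The proofs of two technical lemmas are in the Appendix.

*Notation.* Norms are Euclidean. $P_X$ is the projection onto a closed convex set $X$, and $N_X$ is its normal cone. For a subspace $V$, we set $\Pi_V:=I-P_V$. When two points are under consideration, $\Delta$ denotes the difference between the values of a quantity at those points. The *mutual energy* of $u,u'$ for a monotone map $M$ is $\langle M(u)-M(u'),u-u'\rangle\ge0$. A *dyadic class* is an interval $(c/2,c]$. The symbol $\mathrm{poly}$ denotes a polynomial with universal coefficients. We freely use the fact that a continuous strongly monotone map of $\mathbb R^n$ is a bijection [18].

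## II. Mathematical preliminaries

### A. Problem definition and main assumptions

Each agent $i\in\{1,\dots,N\}$ solves

$$\min_{x_i\in X_i}J_i(x_i,\sigma(x))\quad\text{s.t.}\quad Ax\le b,\qquad \sigma(x):=\frac1N\sum_{j=1}^N\phi_j(x_j)\in\mathbb R^d. \tag{1}$$

Here $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbb R^n$, $Ax=\sum_iA_ix_i$ and $b=\sum_ib_i\in\mathbb R^m$, with $d\ge1$ and $m\ge0$. Only agent $i$ has access to $J_i,\phi_i,X_i,A_i,b_i$. The functions $J_i$ and $\phi_i$ are continuously differentiable. As in [1], let

$$\tilde F_i(x_i,s):=\nabla_1J_i(x_i,s)+\tfrac1N\nabla\phi_i(x_i)\nabla_2J_i(x_i,s).$$

Write $\tilde F(x,s):=\mathrm{col}(\tilde F_i(x_i,s))_i$. The pseudo-gradient is $F(x)=\tilde F(x,\sigma(x))$.

**Standing Assumption II.1 (Monotonicity).** Each $X_i$ is nonempty, closed and convex, and $F$ is monotone on $\mathbb R^n$. □

**Standing Assumption II.2 (Local regularity).** There are $0\le\nu\le\beta_1$ and $\beta_2,\beta_3\ge0$ such that, for all $i$ and all arguments,

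$$\begin{aligned}
\langle\tilde F_i(x_i,s)-\tilde F_i(x_i',s),x_i-x_i'\rangle&\ge\nu\|x_i-x_i'\|^2,\\
\|\tilde F_i(x_i,s)-\tilde F_i(x_i',s')\|&\le\beta_1\|x_i-x_i'\|+\beta_2\|s-s'\|,\\
\|\phi_i(x_i)-\phi_i(x_i')\|&\le\beta_3\|x_i-x_i'\|.\qquad\square
\end{aligned}$$

The first inequality concerns one agent at a time and does not make $F$ strongly monotone. If $x_i\mapsto J_i(x_i,\phi_i(x_i)/N+s)$ is $\nu_0$-strongly convex for every $s$, the other two inequalities imply it with $\nu=\nu_0-\beta_2\beta_3/N$, which is positive for large $N$.

Let $\chi=\mathrm{col}(x,\lambda)$ and define

$$\mathcal K(\chi):=\mathrm{col}(F(x)+A^\top\lambda,\ b-Ax),\qquad \Omega:=\prod_iX_i\times\mathbb R^m_+,\qquad \beta:=\beta_1+\beta_2\beta_3+\|A\|.$$

The map $\mathcal K$ is monotone and $\beta$-Lipschitz. The KKT condition $0\in\mathcal K(\chi^\star)+N_\Omega(\chi^\star)$ says that $x^\star$ is a variational GNE with multiplier $\lambda^\star$ [22].

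**Definition II.3.** A point $\chi\in\Omega$ is an *$\varepsilon$-equilibrium* if $\mathrm{dist}(0,\mathcal K(\chi)+N_\Omega(\chi))\le\varepsilon$. □

Such a point satisfies the local constraints exactly and the coupling constraints up to $\varepsilon$.

**Standing Assumption II.4 (Solvability).** A KKT point $\chi^\star$ exists within distance $R$ of the initial point $\chi^0$. □

**Standing Assumption II.5 (Network).** The agents communicate over a fixed, strongly connected digraph $\mathcal G$. They know $\lambda^0$, the constants above, and their own links in a shortest-path in-tree and out-tree with a common root. □

In a *network sum*, each agent contributes one real number and all agents learn the total. Along the two trees, this takes at most $2\,\mathrm{diam}(\mathcal G)$ rounds of scalar messages.

### B. A key result on monotone equations

**Definition II.6.** A map $\Phi:\mathbb R^n\to\mathbb R^n$ is *$(d,\Gamma)$-thin* if there is a $\Gamma$-Lipschitz map $s:\mathbb R^n\to\mathbb R^d$ such that, for any two points $u,u'$,

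$$\langle\Delta\Phi,\Delta u\rangle\ge\|\Delta u\|^2,\qquad\|\Delta\Phi\|\le2\|\Delta u\|+\|\Delta s\|.\tag{2}$$

Thus $\Phi$ is well conditioned on each level set of $s$. Our algorithms know $d$ and $\Gamma$ but have no access to $s$.

A procedure that accesses a map has *cost at most $P$* if:

- it performs at most $P$ evaluations of the map, inner products, and linear combinations of two vectors;
- it evaluates the map only at points of norm at most $2^P$;
- it tolerates an error $2^{-P}$ in each evaluation, unless exact evaluations are assumed.

Arithmetic on real numbers is exact.

**Theorem II.7 (Dimension-free solution of thin equations).** Let $G:\mathbb R^n\to\mathbb R^n$ satisfy $\|G(0)\|\le1$, and let $\varepsilon\in(0,1)$. Assume that either

(i) $G$ is $(d,\Gamma)$-thin and is evaluated exactly, or

(ii) $G$ is the inverse of a $(d,\Gamma)$-thin map.

Then a point $x$ with $\|G(x)\|\le\varepsilon$ can be found deterministically, from evaluations of $G$, at cost $\mathrm{poly}(d,\log\frac{2+\Gamma}{\varepsilon})$. □

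Case (i) allows a few very steep directions, and case (ii) a few very flat ones. The following parameters are used throughout the proof:

$$\begin{gathered}
\alpha:=(2+\Gamma)^{-2},\qquad \delta:=\alpha^2\varepsilon^2,\qquad k:=\lceil7d\log_2(2+\Gamma)\rceil,\qquad K:=16k,\\
L:=\lceil\log_2(8\alpha^{-3}\delta^{-2})\rceil,\qquad \ell:=3L+1,\qquad \Lambda:=2^{15}K^2\ell^2,\qquad \eta:=\delta/\Lambda .
\end{gathered}\tag{3}$$

The first lemma shows how monotonicity turns nonlinear structure into linear structure: at points of small mutual energy, the values of a thin map are almost linearly dependent.

**Lemma II.8.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be monotone with $\|\Delta\Phi\|\le4\|\Delta u\|+\|\Delta s\|$, where $s:\mathbb R^n\to\mathbb R^d$ is $2(2+\Gamma)^3$-Lipschitz. Let $u_0,\dots,u_k$ have pairwise distances at most $r>0$ and mutual energies at most $r^2$. Then, for some $j\ge1$,

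$$\mathrm{dist}\big(\Phi(u_j),\ \mathrm{span}\{\Phi(u_0),\dots,\Phi(u_{j-1})\}\big)<Kr.\qquad\square$$

The second lemma disposes of ill-conditioning inside a known subspace.

**Lemma II.9.** Let $M$ be $\alpha$-strongly monotone and $B$-Lipschitz, with $B\ge1$ and $\|M(0)\|\le\alpha^{-2}$. Let $V$ be a subspace with a given basis.

(i) A point $u\in V$ with $\|P_VM(u)\|\le\eta$ can be found at cost $\mathrm{poly}(\dim V,\log\frac B{\alpha\eta})$.

(ii) If also $\langle\Delta M,\Delta u\rangle\ge\|\Pi_V\Delta u\|^2/C$ with $C\ge1$, a point $u$ with $\|M(u)\|\le\eta$ can be found at cost $\mathrm{poly}(\dim V,BC,\log\frac1{\alpha\eta})$. □

## III. Monotone equations with hidden nonlinear features

### A. Steep directions

For case (i), we use a nonlinear version of the full orthogonalization method [16].

> **Algorithm 1.** Set $V_0=\{0\}$. For $t=0,1,\dots$:
> 1. Find $x_t\in V_t$ with $\|P_{V_t}G(x_t)\|\le\eta$, and set $g_t=\Pi_{V_t}G(x_t)$.
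> 2. If $\|g_t\|\le\varepsilon/2$, return $x_t$. Otherwise set $V_{t+1}=V_t+\mathrm{span}\{g_t\}$.

### B. Proof of Theorem II.7(i)

The returned point has residual at most $\eta+\varepsilon/2\le\varepsilon$. By Lemma II.9(i), it remains to bound the number of iterations.

Strong monotonicity gives $\|x_t\|^2\le\langle G(x_t)-G(0),x_t\rangle\le2\|x_t\|$. Since $G$ is $(2+\Gamma)$-Lipschitz, $\|g_t\|\le3(2+\Gamma)$. Before termination, these norms therefore fall into at most $L$ classes $(\rho,2\rho]$ with $\rho\ge\varepsilon/2$.

Let $\mathcal T$ be the set of indices in one class, and let $o$ be its first element. For $i<j$ in $\mathcal T$,

$$\|x_i-x_j\|\le\|G(x_i)-G(x_j)\|\le5\rho.$$

Moreover, $g_j\perp x_i,x_j$ and $g_i\perp x_o,x_i$. Hence

$$\langle G(x_i)-G(x_j),x_i-x_j\rangle\le\langle g_i,x_o-x_j\rangle+10\eta\rho\le\langle g_i,x_o-x_j\rangle+\frac{\rho^2}{2K^2}.$$

The vectors $g_i$ are orthogonal, so Bessel's inequality gives $\sum_{i\in\mathcal T}\langle g_i,x_o-x_j\rangle^2\le100\rho^4$. Each $j$ therefore has fewer than $400K^4$ predecessors in $\mathcal T$ whose mutual energy with it exceeds $r^2$, where $r:=\rho/K$.

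Suppose that $|\mathcal T|>400K^4k$, truncating $\mathcal T$ if it is infinite. Repeatedly select the last remaining index and discard those predecessors. This yields $k+1$ points with mutual energies at most $r^2$, and hence with distances at most $r$.

Each selected $G(x_j)$ has distance $\|g_j\|>Kr$ from $V_j$, which contains all earlier $G(x_i)$. This contradicts Lemma II.8. The algorithm thus stops within $400K^4kL+1$ iterations. ∎

### C. Flat directions

Case (ii) is harder, because points with small residuals may be far apart and have large mutual energy. We control this energy through lists of points whose residuals nearly cancel.

Let $M$ be monotone, and let $\mathcal A,\mathcal B$ be finite lists. The mutual energy of one entry of $\mathcal A$ and one entry of $\mathcal B$ is at most the sum over all such pairs. Expanding that sum bounds it by

$$|\mathcal B|\sum_{u\in\mathcal A}\langle M(u),u\rangle+|\mathcal A|\sum_{u\in\mathcal B}\langle M(u),u\rangle+\Big\|\sum_{u\in\mathcal A}M(u)\Big\|\sum_{u\in\mathcal B}\|u\|+\Big\|\sum_{u\in\mathcal B}M(u)\Big\|\sum_{u\in\mathcal A}\|u\|.\tag{4}$$

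To build such lists without knowing the solution, we shift $G$ so that the current point $x$ becomes a zero:

$$G_x(u):=G(x+u)-G(x)+P_\delta(u).$$

Here $P_\delta$ is the projection onto the ball of radius $\delta$ about the origin. This term lets us ignore all scales below $\delta$.

Given a vector $h$ and a subspace $V$, a *step* finds a pair $u^+,u^-$ such that

$$\|G_x(u^\pm)\mp(h-a)+q\|\le\eta,\qquad a:=\frac{\Pi_V(u^+-u^-)}{\Lambda},\qquad q:=\frac{\Pi_V(u^++u^-)}{64\Lambda}.\tag{5}$$

The *level* of the step is $e:=\langle h,u^+-u^-\rangle+\delta^2$. The step is *regular* if $64\Lambda\|a\|^2\le e$, and *exceptional* otherwise.

> **Algorithm 2.** Set $W=\{0\}$.
> 1. Find $x$ with $\|G(x)+g\|\le\eta$, where $g:=\Pi_Wx/\Lambda$. If $\|g\|\le\varepsilon/2$, return $x$. Otherwise set $V=\{0\}$.
> 2. *(Pass.)* Set $h=\ell g$ and let $\mathcal L$ be the empty list. While $\|h\|>\delta$, perform the step (5):
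>    - if it is regular, append $u^+,u^+,u^-$ to $\mathcal L$ and set $h=a+3q$;
>    - if it is exceptional, replace $\mathcal L$ by $(u^+,u^-)$ and set $h=2q$.
> 3. If the pass had an exceptional step, it *fails*. In that case, enlarge $V$ by the entry of $\mathcal L$ farthest from $V$, and go to 2.
> 4. Otherwise, pad $\mathcal L$ with zeros to length $\ell$. Enlarge $W$ by the entry of $x+\mathcal L$ farthest from $W$, and go to 1.

A failed pass produces a list on which $G_x$ nearly sums to zero. A successful pass produces one on which $G$ does. Lemma II.8 limits how often each can occur.

### D. Proof of Theorem II.7(ii)

The proof has five steps.

*1. Properties of $G$ and $G_x$.* By (2), $G$ is nonexpansive and

$$\langle\Delta G,\Delta u\rangle\ge\|\Delta G\|^2\ge\alpha\|\Delta u\|^2,\qquad\|\Delta u\|\le2\|\Delta G\|+\|\Delta(s\circ G)\|.\tag{6}$$

Projections are firmly nonexpansive. Hence $G_x$ is $2$-Lipschitz and $\alpha$-strongly monotone, and

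$$\langle\Delta G_x,\Delta u\rangle\ge\|\Delta G\|^2+\|\Delta P_\delta\|^2\ge\tfrac12\|\Delta G_x\|^2.\tag{7}$$

In particular, $2\|\Delta G\|\le2(\|\Delta G_x\|\|\Delta u\|)^{1/2}\le2\|\Delta G_x\|+\frac12\|\Delta u\|$. Substituting into (6) gives

$$\|\Delta u\|\le4\|\Delta G_x\|+2\|\Delta(s\circ G)\|,\qquad 2\|\Delta(s\circ G)\|\le\frac{2\Gamma}{\alpha}\|\Delta G_x\|.$$

So Lemma II.8 applies to both $G^{-1}$ and $G_x^{-1}$.

Put $E(u):=\langle G_x(u),u\rangle$. Since $\langle P_\delta(u),u\rangle=\min\{\|u\|^2,\delta\|u\|\}$, we have

$$E(u)\ge\alpha\|u\|^2,\qquad\delta\|u\|\le E(u)+\delta^2/4.\tag{8}$$

In line 1, $\langle g,x\rangle\ge0$, so $\alpha\|x\|^2\le\langle G(x)-G(0),x\rangle\le2\|x\|$. Therefore

$$\|x\|\le2/\alpha,\qquad\|\ell g\|\le1/(2\alpha).\tag{9}$$

*2. Analysis of one pass.* Take the inner products of the two relations in (5) with $u^+$ and $u^-$, and add them:

$$E(u^+)+E(u^-)+\Lambda\|a\|^2+64\Lambda\|q\|^2\le e-\delta^2+\eta(\|u^+\|+\|u^-\|).$$

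By (8) and $\eta\le\delta/4$, this implies

$$\tfrac12\big(E(u^+)+E(u^-)\big)+\Lambda\|a\|^2+64\Lambda\|q\|^2+\tfrac12\delta^2\le e.\tag{10}$$

After either kind of step, the new vector $h'$ is orthogonal to $V$. It also satisfies $\|h'\|\le4\sqrt{e/(64\Lambda)}$, that is, $\Lambda\|h'\|^2\le e/4$. If a further step is taken, then $\|h'\|>\delta$, and its level $e'$ obeys

$$e'-\delta^2=\Lambda\langle h',a'\rangle\le\tfrac12\Lambda\|h'\|^2+\tfrac12e'.$$

Hence $e'\le2\Lambda\|h'\|^2\le e/2$. The levels at least halve along a pass.

For the first level $e_1$, (8) and (10) give $\|u^+\|+\|u^-\|\le2\sqrt{e_1/\alpha}$. Thus $e_1\le\delta^2+e_1/2+2\|\ell g\|^2/\alpha$, and (9) yields $e_1\le2\alpha^{-3}$.

All levels therefore lie in $[\delta^2/2,\,2\alpha^{-3}]$, which is covered by $L$ dyadic classes. A pass has at most $L$ steps, so $|\mathcal L|<\ell$ before padding. Every entry of $\mathcal L$ has norm at most $2\alpha^{-2}$.

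A regular step changes $h+\sum_{u\in\mathcal L}G_x(u)$ by at most $3\eta$. An exceptional step resets it to a vector of norm at most $2\eta$. Since $\ell\eta\le\delta$, at the end of the pass

$$\Big\|\sum_{u\in\mathcal L}G_x(u)\Big\|\le2\delta\ \ \text{if it fails},\qquad\Big\|\sum_{u\in\mathcal L}G_x(u)-\ell g\Big\|\le2\delta\ \ \text{otherwise}.\tag{11}$$

*3. At most $kL$ passes fail for each $x$.* Assign to a failed pass the level $e$ of its last exceptional step. By (10) and the halving of levels,

$$\sum_{u\in\mathcal L}E(u)\le2e+4\big(\tfrac e2+\tfrac e4+\cdots\big)=6e.$$

One of the two points of that exceptional step has distance at least $\Lambda\|a\|/2>\sqrt{\Lambda e}/16$ from $V$. The same lower bound then holds for the point added in line 3.

Suppose that $k+1$ failed passes have levels in one class $(\bar e/2,\bar e]$. By (4), (8), (11) and $\delta^2\le2\bar e$, the mutual energies of their added points for $G_x$ are at most

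$$12\ell\bar e+4(6\bar e+\ell\delta^2/4)\le20\ell\bar e.$$

By (7), their images under $G_x$ are within $r:=\sqrt{40\ell\bar e}$ of one another. However, the distance of each added point from the span of the earlier ones exceeds

$$\sqrt{\Lambda\bar e/512}=8K\ell\sqrt{\bar e}\ge Kr.$$

This contradicts Lemma II.8 for $G_x^{-1}$. Each of the $L$ classes thus contains at most $k$ failed passes.

*4. Line 4 is executed at most $kL$ times.* Let $u_1,\dots,u_\ell$ be the padded list, and put $y_j:=x+u_j$. The point $x$ is among the $y_j$, and $\|y_j\|\le4\alpha^{-2}$. Since $G(y_j)=G_x(u_j)-P_\delta(u_j)+G(x)$, (11) gives

$$\Big\|\sum_jG(y_j)\Big\|\le2\delta+\ell\delta+\ell\eta\le2\ell\delta.\tag{12}$$

Let $D:=\max_j\|\Pi_Wy_j\|$ and $\Theta:=D^2/\Lambda$. Then $D\ge\Lambda\|g\|>\Lambda\varepsilon/2$, so $\Theta\ge16\varepsilon^2$. Because $g\perp W$,

$$|\langle g,y_i-y_j\rangle|\le2D\|g\|\le2\Theta\qquad\text{for all }i,j.$$

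In particular, $|\langle g,u_j\rangle|\le2\Theta$. Both points of the first step are in the list, so also $e_1\le2\ell\Theta+\delta^2$. Step 2 gives $\sum_jE(u_j)\le8e_1$. Consequently,

$$\begin{aligned}
\sum_j\langle G(y_j),y_j\rangle&\le\sum_j\big(E(u_j)+|\langle g,u_j\rangle|+\eta\|u_j\|\big)+2\ell\delta\|x\|\\
&\le18\ell\Theta+7\ell\varepsilon^2\le19\ell\Theta.
\end{aligned}\tag{13}$$

The possible values of $D$ lie in $(\Lambda\varepsilon/2,\,4\alpha^{-2}]$, which is covered by $L$ dyadic classes. Suppose that $k+1$ executions of line 4 have $D\in(\bar D/2,\bar D]$. By (4), (12) and (13), the mutual energies of their added points for $G$ are at most

$$38\ell^2\bar D^2/\Lambda+16\ell^2\varepsilon^2\le r^2,\qquad r:=7\ell\bar D/\sqrt\Lambda.$$

By (6), their images under $G$ are within $r$ of one another. Each added point has distance greater than $\bar D/2>Kr$ from the span of the earlier ones. This contradicts Lemma II.8 for $G^{-1}$.

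*5. Cost.* By Steps 2–4, the algorithm terminates, and its output satisfies $\|G(x)\|\le\varepsilon/2+\eta\le\varepsilon$. It solves $O(k^2L^3)$ subproblems, and $\dim V,\dim W\le kL$ throughout.

Line 1 is an instance of Lemma II.9(ii) with $M=G+\Pi_W/\Lambda$. The system (5) is another instance, on $\mathbb R^{2n}$ with the subspace $V\times V$ and

$$M(u^+,u^-)=\mathrm{col}\big(G_x(u^+)+a+q-h,\ \ G_x(u^-)-a+q+h\big).$$

Indeed, $\mathrm{col}(a+q,-a+q)$ is the gradient of the convex quadratic

$$\frac{\|\Pi_V(u^+-u^-)\|^2}{2\Lambda}+\frac{\|\Pi_V(u^++u^-)\|^2}{128\Lambda}.$$

In both cases we may take $B=3$ and $C=64\Lambda$. The bounds on $h$ in Steps 1 and 2 give $\|M(0)\|\le\alpha^{-2}$. Finally, $k$, $L$, $\Lambda$ and $\log\frac1{\alpha\eta}$ are all at most $\mathrm{poly}(d,\log\frac{2+\Gamma}\varepsilon)$. ∎

## IV. Generalized Nash equilibrium problems in aggregative form

### A. The distributed algorithm

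A game can have steep and flat directions at once, and its constraints can create more of them. We separate the two kinds by operator splitting. For $\varepsilon\in(0,\beta R]$, define

$$\tau:=\frac{\varepsilon}{2R},\qquad \kappa:=\frac{\beta_1+\tau}{\nu+\tau},\qquad Q:=\frac{\beta+\tau}{\tau},$$

and the maps

$$\mathcal K_\tau(\chi):=\mathcal K(\chi)+\tau(\chi-\chi^0),\qquad f:=\frac{\mathcal K_\tau}{\beta_1+\tau},\qquad\mathcal J:=(I+f)^{-1},$$

$$T:=(2P_\Omega-I)\circ(2\mathcal J-I),\qquad G:=I-\big(I+2\kappa(I-T)\big)^{-1}.$$

> **Algorithm 3.** Agent $i$ stores its own block of every vector and a copy of the multiplier block.
> 1. Run Algorithm 2 on $G$, starting from $z^0:=\chi^0+f(\chi^0)$.
>    - To evaluate $G(z)$, iterate $y\leftarrow\frac{z+2\kappa T(y)}{1+2\kappa}$ from $y=z$ and return $z-y$.
>    - To evaluate $\mathcal J(y)$, run Algorithm 1 on $\chi\mapsto\chi+f(\chi)-y$, starting from $\chi^0$.
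> 2. From the output $z$, compute $\tilde\chi\approx\mathcal J(z)$ and return $\hat\chi:=P_\Omega\big[\tilde\chi-\mathcal K_\tau(\tilde\chi)/(\tau Q)\big]$.

The tolerances are specified in the proof below.

**Theorem IV.1.** For every $\varepsilon\in(0,\beta R]$, Algorithm 3 returns an $\varepsilon$-equilibrium $\hat\chi$ of (1) with $\|\hat\chi-\chi^\star\|\le2R$. Each agent performs at most

$$\kappa\cdot\mathrm{poly}\Big(d+m,\ \log\frac{2\beta R}{\varepsilon}\Big)$$

evaluations of $\phi_i$ and $\tilde F_i$, projections onto $X_i$, products with $A_i$ and $A_i^\top$, local vector operations, and network sums. The number of communication rounds is at most $2\,\mathrm{diam}(\mathcal G)$ times this bound. □

If $\nu>0$, then $\kappa\le\beta_1/\nu$ for every $\varepsilon$, and the bound is polylogarithmic in $1/\varepsilon$. Even for $\nu=0$, the interaction constants $\beta_2,\beta_3,\|A\|$ appear only inside the logarithm.

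**Corollary IV.2.** Let $F$ be $\mu$-strongly monotone. Then $\|\hat x-x^\star\|^2\le2\varepsilon R/\mu$. If moreover $m=0$, restarting Algorithm 3 gives linear convergence: the bound on $\|x-x^\star\|$ is halved every

$$\mathrm{diam}(\mathcal G)\cdot\frac{\beta_1+\mu}{\nu+\mu}\cdot\mathrm{poly}\Big(d,\log\frac{2\beta}\mu\Big)$$

rounds.

*Proof.* Definition II.3 and monotonicity give $\mu\|\hat x-x^\star\|^2\le\varepsilon\|\hat\chi-\chi^\star\|$. For $m=0$, this reads $\|\hat x-x^\star\|\le\varepsilon/\mu$. Take $\varepsilon=\mu R/2$, so that $\tau=\mu/4$, and restart from $\hat x$ with $R/2$. ∎

### B. Proof of Theorem IV.1

We again proceed in five steps. Note that $1\le\kappa\le Q$, and that $f$ is $Q^{-1}$-strongly monotone and $Q$-Lipschitz.

*1. Individual and collective increments.* For two points $\chi,\chi'$, write $\Delta\mathcal K=\bar w+\bar o$ with

$$\begin{aligned}
\bar w&:=\mathrm{col}\big(\tilde F(x,\sigma(x))-\tilde F(x',\sigma(x)),\ \ \nu\Delta\lambda\big),\\
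\bar o&:=\mathrm{col}\big(\tilde F(x',\sigma(x))-\tilde F(x',\sigma(x'))+A^\top\Delta\lambda,\ \ -A\Delta x-\nu\Delta\lambda\big).
\end{aligned}$$

Standing Assumption II.2 gives $\langle\bar w,\Delta\chi\rangle\ge\nu\|\Delta\chi\|^2$, $\|\bar w\|\le\beta_1\|\Delta\chi\|$ and $\|\bar o\|\le\|\Delta\bar s\|$, where

$$\bar s(\chi):=2\,\mathrm{col}\big(\beta_2\sqrt N\sigma(x),\ Ax,\ (\|A\|+\nu)\lambda\big)\in\mathbb R^{d+2m}.$$

Since $\sigma$ is $(\beta_3/\sqrt N)$-Lipschitz, $\bar s$ is $2\beta$-Lipschitz. Add $\tau\Delta\chi$ to $\bar w$ and divide by $\beta_1+\tau$. This yields

$$\Delta f=w+o,\qquad\langle w,\Delta\chi\rangle\ge\frac{\|\Delta\chi\|^2}\kappa,\qquad\|w\|\le\|\Delta\chi\|,\qquad\|o\|\le\|\Delta s\|,\tag{14}$$

where $s:=\bar s/(\beta_1+\tau)$ is $2Q$-Lipschitz. In particular, $\chi\mapsto\chi+f(\chi)-y$ is $(d+2m,2Q)$-thin for every $y$.

*2. The inverse of $G$ is thin.* Take two points $y,y'$, and let $\chi=\mathcal J(y)$ and $\chi'=\mathcal J(y')$. Then $\Delta y=\Delta\chi+\Delta f$. Since $2P_\Omega-I$ is nonexpansive, $\|\Delta T\|\le\|\Delta\chi-\Delta f\|$. Using $\|\Delta y\|\le2Q\|\Delta\chi\|$, we get

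$$\|\Delta T\|^2\le\|\Delta y\|^2-4\langle\Delta f,\Delta\chi\rangle\le(1-Q^{-3})\|\Delta y\|^2.\tag{15}$$

The same computation with (14) gives $\|\Delta\chi-w\|^2\le(1-1/\kappa)\|\Delta\chi+w\|^2$. Therefore

$$\|\Delta T\|\le\Big(1-\frac1{2\kappa}\Big)\|\Delta y\|+2\|\Delta s\|.\tag{16}$$

Let $M:=2\kappa(I-T)$. By (15), it is strongly monotone and hence invertible. From (15) and (16),

$$\|\Delta y\|\le Q^3\|\Delta M\|,\qquad\|\Delta y\|\le\|\Delta M\|+4\kappa\|\Delta s\|.$$

If $z=y+M(y)$, then $G(z)=M(y)$. Thus $G^{-1}=I+M^{-1}$, and this map satisfies (2) with the feature map $4\kappa\,s\circ\mathcal J\circ M^{-1}$. As $\mathcal J$ is nonexpansive, $G^{-1}$ is $(d+2m,8Q^5)$-thin.

*3. The zero of $G$.* Let $\chi_\tau$ be the unique solution of the strongly monotone inclusion $0\in\mathcal K_\tau(\chi)+N_\Omega(\chi)$. Monotonicity of $\mathcal K+N_\Omega$ gives $\langle\chi_\tau-\chi^0,\chi_\tau-\chi^\star\rangle\le0$. Hence $\chi_\tau$ is within distance $R$ of both $\chi^0$ and $\chi^\star$.

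Put $y^\star:=\chi_\tau+f(\chi_\tau)$. Then $\mathcal J(y^\star)=\chi_\tau$. Since $P_\Omega[\chi_\tau-f(\chi_\tau)]=\chi_\tau$, we have $T(y^\star)=y^\star$ and $G(y^\star)=0$. Moreover, for every $z$,

$$\|G(z^0)\|\le\|z^0-y^\star\|\le2QR,\qquad\|\mathcal J(z)-\chi_\tau\|\le\|z-y^\star\|\le10Q^5\|G(z)\|.$$

Thinness is preserved by translations and by the rescaling $\Phi\mapsto\Phi(c\,\cdot)/c$. So Theorem II.7(ii) yields a point $z$ with $\|G(z)\|\le R/(160Q^6)$. Computing $\mathcal J(z)$ to accuracy $R/(16Q)$ then gives

$$\|\tilde\chi-\chi_\tau\|\le\zeta:=R/(8Q).$$

*4. Accuracy of the output.* The map $\mathcal K_\tau$ is $\tau Q$-Lipschitz. The last projected step is therefore $2$-Lipschitz, and it fixes $\chi_\tau$. Thus $\|\hat\chi-\chi_\tau\|\le2\zeta$ and $\|\hat\chi-\chi^\star\|\le2R$.

The vector $v:=\tau Q(\tilde\chi-\hat\chi)-\mathcal K_\tau(\tilde\chi)$ belongs to $N_\Omega(\hat\chi)$, and

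$$\|\mathcal K(\hat\chi)+v\|\le2\tau Q\|\tilde\chi-\hat\chi\|+\tau\|\hat\chi-\chi^0\|\le8\tau Q\zeta+\tau R=\varepsilon.$$

*5. Distributed cost.* Below, $P$ denotes quantities bounded by $\mathrm{poly}(d+m,\log Q)$.

Algorithm 2 requests $P$ values of $G$, to accuracy $2^{-P}R$, at points within $2^PR$ of $z^0$. The iteration that evaluates $G$ contracts by the factor $1-1/(1+2\kappa)$. Its accumulated error is at most $3Q$ times the error in one value of $T$. Each value of $G$ therefore needs $\kappa P$ values of $\mathcal J$, again to accuracy $2^{-P}R$ at points $y$ within $2^PR$ of $z^0$.

For each such $y$, Algorithm 1 starts with residual $\|z^0-y\|$, and its final residual bounds its distance from $\mathcal J(y)$. By Step 1 and Theorem II.7(i), it costs $P$. The total is $\kappa P$ evaluations of $\mathcal K$, projections onto $\Omega$, inner products and linear combinations.

Projections and linear combinations are local. An inner product takes one network sum. An evaluation of $\mathcal K$ takes $d+m$ network sums, for $\sigma(x)$ and $Ax-b$, together with one local evaluation of $\phi_i$, $\tilde F_i$, $A_ix_i$ and $A_i^\top\lambda$.

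Every test and coefficient is a function of known constants and network sums. All agents therefore take the same branches and keep identical multiplier blocks. Since $Q=1+2\beta R/\varepsilon$, the bound follows. ∎

## V. An analytical example

Let the strategies be scalar, and let

$$\sigma(x)=\frac1N\sum_j\sin x_j,\qquad J_i(x_i,\sigma)=\tfrac12x_i^2-p_ix_i-N\psi(\sigma),$$

where $\psi'$ is the saturation to $[-\frac12,\frac12]$. Then $\tilde F_i(x_i,s)=x_i-p_i-\psi'(s)\cos x_i$. Standing Assumption II.2 holds with $\nu=\frac12$, $\beta_1=\frac32$ and $\beta_2=\beta_3=1$.

*The game is monotone.* Where $|\sigma|>\frac12$, the Jacobian of $F$ is diagonal and positive. Where $|\sigma|<\frac12$, it equals $\mathrm{diag}(1+\sigma\sin x_i)-cc^\top/N$, with $c_i=\cos x_i$. This matrix is positive semidefinite by the Cauchy–Schwarz inequality, because

$$\frac1N\sum_i\frac{\cos^2x_i}{1+\sigma\sin x_i}\le\frac1N\sum_i(1-\sigma\sin x_i)=1-\sigma^2\le1.$$

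The remaining set has measure zero and $F$ is Lipschitz, so $F$ is monotone.

*No small linear aggregate describes it.* Near the origin, the gradient of $F_1$ in the other agents' strategies is $-\frac1N\cos x_1\,\mathrm{col}(\cos x_j)_{j\ge2}$. These vectors span $\mathbb R^{N-1}$, so any linear aggregate needs dimension at least $N-1$.

*Tracking converges sublinearly.* Take $p=0$ and no constraints. Start Primal TRADES [1], with its parameters $\delta,\gamma$, from a small common value $x_i=\xi\ne0$. Its trackers stay exact, and it reduces to

$$\xi\leftarrow\xi-\delta\gamma(\xi-\sin\xi\cos\xi)=\xi-\tfrac23\delta\gamma\,\xi^3+O(\xi^5).$$

It therefore needs order $\varepsilon^{-2/3}$ iterations to reach a residual $\varepsilon$.

In contrast, Theorem IV.1 applies with $d=1$ and $\kappa\le3$. It gives $\mathrm{poly}(m,\log(2\beta R/\varepsilon))$ evaluations for every $N$, every $p$, and all constraints that satisfy the standing assumptions.

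## VI. Conclusion and outlook

In a monotone aggregative game, the interaction among the agents costs only a factor polynomial in $d+m$ and in the logarithm of the accuracy. This holds for arbitrary Lipschitz aggregation rules and with both local and coupling constraints. The reason is that monotonicity makes nonlinear features behave almost linearly at points of small mutual energy, and such points can be generated without knowing the equilibrium.

The result assumes monotonicity on the whole space, exact arithmetic and exact sums on a fixed graph. Without strong monotonicity, and for $\nu>0$, it gives an error of order $\exp(-t^c)$ after $t$ rounds, for some $c>0$. It does not give a linear rate. Three questions remain open here: the optimal degree of the polynomial, whether a single-loop tracking scheme can achieve a similar bound, and whether heavier local computation can remove $\kappa$ from the communication cost.

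## Appendix

### A. Proof of Lemma II.8

Put $v_j:=\Phi(u_j)$. For $S\subseteq\{1,\dots,k\}$, define the weights $\theta_j=1/k$ for $j\in S$, $\theta_0=1-|S|/k$, and $\theta_j=0$ otherwise. Let $\bar u_S:=\sum_j\theta_ju_j$ and $\bar v_S:=\sum_j\theta_jv_j$.

Since $I+\Phi$ is a bijection, there is $w_S$ with $w_S+\Phi(w_S)=\bar u_S+\bar v_S$. By monotonicity,

$$0\le\sum_j\theta_j\langle\Phi(w_S)-v_j,w_S-u_j\rangle=-\|w_S-\bar u_S\|^2+\frac12\sum_{i,j}\theta_i\theta_j\langle v_i-v_j,u_i-u_j\rangle.$$

This is the computation behind the transportation formula [19]. It gives

$$\|\Phi(w_S)-\bar v_S\|=\|w_S-\bar u_S\|\le r.$$

Hence every $w_S$ is within $2r$ of $u_0$, and any two of them are within $3r$ of each other.

Let $\Gamma':=2(2+\Gamma)^3$. The $2^k$ points $s(w_S)$ lie in a ball of radius $2\Gamma'r$ in $\mathbb R^d$. By comparing volumes, that ball contains at most

$$(1+4\Gamma')^d<(2+\Gamma)^{7d}\le2^k$$

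points with pairwise distances greater than $r$. So there are $S\ne S'$ with $\|s(w_S)-s(w_{S'})\|\le r$. For these sets,

$$\|\bar v_S-\bar v_{S'}\|\le2r+4\cdot3r+r=15r.$$

Let $j$ be the largest index that belongs to exactly one of $S$ and $S'$. Then $k(\bar v_S-\bar v_{S'})$ equals $\pm v_j$ plus a linear combination of $v_0,\dots,v_{j-1}$. The distance in the statement is therefore at most $15kr<Kr$. ∎

### B. Proof of Lemma II.9

(i) Let $p:=\dim V\ge1$, the case $p=0$ being trivial. The restriction of $P_VM$ to $V$ is $\alpha$-strongly monotone, and its zero $v^\star$ satisfies $\|v^\star\|\le\alpha^{-3}$.

Run the central-cut ellipsoid method in $V$ (bisection if $p=1$), starting from the ball of radius $2\alpha^{-3}$. At a center $v$, compute $\hat g\in V$ within $\omega:=\alpha\eta/(8B)$ of $P_VM(v)$. If $\|\hat g\|\le\eta/2$, return $v$.

Otherwise $t:=\|v-v^\star\|\ge\eta/(4B)$, so $\omega\le\alpha t/2$. It follows that

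$$\langle\hat g,v-v^\star\rangle\ge\alpha t^2/2,\qquad\|\hat g\|\le2Bt.$$

The retained half-space $\{z:\langle\hat g,v-z\rangle\ge0\}$ thus contains the ball of radius $\alpha\eta/(16B^2)$ about $v^\star$.

Each update multiplies the volume of the ellipsoid by at most $\exp(-1/(2p+2))$ and its diameter by at most $2$ [23]. The method therefore stops after $O(p^2\log\frac B{\alpha\eta})$ updates. All centers satisfy the required norm bound, because every ellipsoid contains $v^\star$.

(ii) For $v\in V$, let $w(v)\in V^\perp$ solve $\Pi_VM(v+w)=0$. This equation is $(1/C)$-strongly monotone in $w$, so $w(\cdot)$ is well defined and $BC$-Lipschitz.

The reduced map $v\mapsto M(v+w(v))$ takes values in $V$. It is $\alpha$-strongly monotone, since its increments satisfy $\langle\Delta M,\Delta v\rangle=\langle\Delta M,\Delta v+\Delta w\rangle$. It is $B(1+BC)$-Lipschitz. Its zero is the projection onto $V$ of the zero of $M$, so it has norm at most $\alpha^{-3}$. These are the only properties used in (i), which we apply with tolerance $\eta/2$.

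To evaluate the reduced map, iterate $w\leftarrow w-\Pi_VM(v+w)/(CB^2)$ from $w=0$. This iteration contracts by the factor $(1-(BC)^{-2})^{1/2}$, and it amplifies evaluation errors by at most $2C$. Each additional bit of accuracy thus takes $O((BC)^2)$ evaluations of $M$.

For the final $v$, compute $w(v)$ to accuracy $\eta/(2B)$ and return $v+w$. ∎
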